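# What Does the Penalized Wasserstein Divergence Learn? Capacity and Collapse in First Order GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

The First Order GAN replaces the Lipschitz constraint of the Wasserstein GAN by a penalty on difference quotients between independent real and generated points. The resulting divergence was proposed as an equivalent of the Wasserstein distance. We characterize its convergent sequences for every compactly supported target. The equivalence holds exactly when the target is carried by a set of zero Riesz 1‑capacity. For bounded densities on manifolds, the divergence gives weak convergence in dimension one and total variation convergence in all higher dimensions. The characterization covers a family of pairwise penalties and identifies the smallest exponent that restores the equivalence.

We then study what the divergence prefers when real and generated supports are disjoint, as they are for samples of continuous data. For targets of dimension greater than two, it prefers a shrunken copy of the target to an accurate one. For elliptical targets, a single point is a global minimizer if and only if an explicit effective rank is at least three. In particular, a Gaussian target with $\operatorname{tr}\Sigma\ge3\Vert\Sigma\Vert$ is best fitted by a point mass, for every penalty weight and every sample size.

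## 1 Introduction

A generative adversarial network (Goodfellow et al., 2014) fits a generated distribution $\mathbb Q$ to a target $\mathbb P$ by reducing a divergence that is computed by a critic. The Wasserstein distance is a popular choice because it tends to zero as $\mathbb Q$ approaches $\mathbb P$, even if the two supports never meet (Arjovsky et al., 2017). Its critics must obey a Lipschitz constraint, which in practice is usually replaced by a penalty.

Seward et al. (2018) base the First Order GAN on the Penalized Wasserstein Divergence

$$\tau_P(\mathbb P\Vert\mathbb Q)=\sup_f\ \mathbb Ef(X)-\mathbb Ef(Y)-\lambda\,\mathbb E\frac{(f(X)-f(Y))^2}{|X-Y|},$$

where $X\sim\mathbb P$ and $Y\sim\mathbb Q$ are independent. Between two point masses this is a fixed multiple of their distance. For distributions that are spread out, however, the penalty only constrains the critic at small scales if independent samples are close often enough. Whether they are depends on the target.

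This leads to our question. At which targets does the divergence reward a generator for approaching the target, and what does it reward at the others? Informally, the answer has four parts.

- **A.** The target splits into two pieces, according to whether its potential $\mathbb E|X-x|^{-1}$ is infinite or finite at $x$. The divergence tends to zero exactly when the generator approaches the target weakly and covers the second piece in total variation.
- **B.** A generator whose support avoids that of the target sees a different cost, which need not vanish at the target. So does a generator that is compared with continuous data through samples.
- **C.** Above dimension two, the target does not minimize this cost.
- **D.** For elliptical targets, a point mass minimizes it exactly when an effective rank is at least three. Collapse also occurs without symmetry when the effective rank is large.

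Section 2 fixes notation and Section 3 discusses earlier work. Section 4 gives part A, which corrects the equivalence claimed by Seward et al. and shows how to restore it. Section 5 gives parts B and C, Section 6 gives part D, and Section 7 contains examples.

Like the theory of Seward et al., our results concern the objective with an optimal critic. They make no claim about training dynamics with restricted critics.

## 2 Notation and Definitions

We write $|\cdot|$ for the Euclidean norm, $\tau_W$ for the 1‑Wasserstein distance, and $\mathcal P_1$ for the probability measures on $\mathbb R^n$ with finite first moment. Unless stated otherwise, $X\sim\mathbb P$ and $Y\sim\mathbb Q$ are independent. The effective rank of a nonzero positive semidefinite matrix is $\operatorname{erank}A=\operatorname{tr}A/\Vert A\Vert$, where $\Vert A\Vert$ is the operator norm.

**Definition 1 (Pairwise Penalized Divergence).** Fix $\lambda>0$, $p>1$, $0<\alpha\le p$ and $\ell\ge0$. Set
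$$\varphi(a,r)=\frac{(|a|-\ell r)_+^p}{r^\alpha},\qquad \mathcal E_{\mathbb P,\mathbb Q}(u,v)=\mathbb E\,\varphi\big(u(X)-v(Y),|X-Y|\big),$$
with $\varphi(0,0)=0$ and $\varphi(a,0)=\infty$ for $a\ne0$. For compactly supported $\mathbb P,\mathbb Q$ define
$$\tau(\mathbb P\Vert\mathbb Q)=\sup_{f\in C^1(\mathbb R^n)}\mathbb Ef(X)-\mathbb Ef(Y)-\lambda\,\mathcal E_{\mathbb P,\mathbb Q}(f,f).$$

The choice $(p,\alpha,\ell)=(2,1,0)$ gives $\tau_P$. The choice $(2,2,1)$ gives the one-sided difference quotient penalty in Eq. 8 of Petzka et al. (2018).

Seward et al. work under the following assumption. We impose it only where stated.

**Assumption 1 (Separated Supports).** The supports of $\mathbb P$ and $\mathbb Q$ are compact and disjoint.

**Definition 2 (First Order Divergence, after Seward et al.).** Under Assumption 1 and for $\mu>0$, the divergence $\tau_F$ is defined like $\tau_P$, with the following term also subtracted inside the supremum:
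$$\mu\int\left(|\nabla f(y)|-\frac{\big|\mathbb E\big[(X-y)(f(X)-f(y))|X-y|^{-3}\big]\big|}{\mathbb E|X-y|^{-1}}\right)^2d\mathbb Q(y).$$

**Definition 3 (Potential and Polar Targets).** The Riesz potential of $\mathbb P$ and its set of finiteness are
$$U_\alpha(y)=\mathbb E|X-y|^{-\alpha},\qquad F_\alpha=\{y:U_\alpha(y)<\infty\}.$$
We call $\mathbb P$ *$\alpha$-polar* if $\mathbb P(F_\alpha)=0$.

In the language of potential theory, an $\alpha$-polar measure is one carried by a set of zero capacity for the kernel $|x-y|^{-\alpha}$ (Landkof, 1972). Our proofs use only Definition 3.

## 3 Questions Left by Related Work

Arjovsky et al. (2017) and Liu et al. (2017) compare divergences through their convergent sequences. Building on this, Seward et al. require a divergence to be equivalent to $\tau_W$. We will need this property one target at a time.

**Requirement 1 (Equivalence at a Target).** Let $\mathcal X\subset\mathbb R^n$ be compact. A divergence $\tau$ fulfills Requirement 1 at $\mathbb P\in\mathcal P(\mathcal X)$ if, for all sequences $\mathbb Q_j\in\mathcal P(\mathcal X)$,
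$$\tau(\mathbb P\Vert\mathbb Q_j)\to0\iff\tau_W(\mathbb P\Vert\mathbb Q_j)\to0.$$

Lemma 4 of Seward et al. asserts this equivalence for $\tau_P$, and they conjecture a similar result for the penalty of Petzka et al. Their proof replaces $f(x)-f(y)$ by an arbitrary function of the pair $(x,y)$. It then transfers a Lipschitz bound from the maximizer of this relaxed problem to the original critic. That transfer is not valid, and Theorem 1 determines when the conclusion holds.

For other penalties, Birrell et al. (2022) study when soft constraints still give a divergence. Milne and Nachman (2022) identify the one-sided gradient penalty objective with a congested transport cost, for measures with bounded densities. That penalty acts along segments between samples, whereas ours sees only their endpoints. Jolicoeur-Martineau (2020) compares the strength of relativistic divergences, which use independent pairs but do not weight them by distance. None of these results gives a criterion in terms of the target.

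Collapse has been observed for transport losses as well. The mini-batch Wasserstein distance can have wrong minimizers (Bellemare et al., 2017) and favors geometric $k$-medians (Stanczuk et al., 2021), but its bias vanishes as the batch grows. Entropic regularization shrinks the fitted measure (Feydy et al., 2019), but its bias vanishes with the regularization weight. The collapse proved here holds for all sample sizes and all weights.

Several of our tools are known. The divergence $\tau_P$ is the energy of an electrical network, and our upper and lower bounds are the Thomson and Dirichlet principles (Doyle and Snell, 1984). Related thresholds between an exponent and the dimension occur for $p$-resistances and Laplacian regularization on geometric graphs (Alamgir and von Luxburg, 2011; El Alaoui et al., 2016). We compare functions on different measures through couplings, as do García Trillos and Slepčev (2016). The nearest point argument in Lemmas 1 and 2 is the classical one behind the weak maximum principle for Riesz potentials (Landkof, 1972).

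## 4 Convergence in Pairwise Penalized Divergences

Let $\mathbb P$ be uniform on $[0,1]^2\times\{0\}\subset\mathbb R^3$, and let $\mathbb Q_\theta$ be its translate to height $\theta>0$. A critic that is constant on each square shows that
$$4\lambda\,\tau_P(\mathbb P\Vert\mathbb Q_\theta)\ge\frac1{\mathbb E|X-Y|^{-1}}\ge\frac1{\sup U_1}>0.$$
The critic becomes arbitrarily steep as $\theta\to0$, but close pairs are too rare for the penalty to prevent this. The next theorem shows that finiteness of the potential is the only obstruction to Requirement 1.

**Theorem 1.** *Let $\tau$ be as in Definition 1, let $\mathcal X\subset\mathbb R^n$ be compact, and let $\mathbb P,\mathbb Q_j\in\mathcal P(\mathcal X)$. Then $\tau(\mathbb P\Vert\mathbb Q_j)\to0$ if and only if*
$$\tau_W(\mathbb P\Vert\mathbb Q_j)\to0\qquad\text{and}\qquad\sup_{A\subseteq F_\alpha\ \mathrm{Borel}}\big(\mathbb P(A)-\mathbb Q_j(A)\big)\to0.\tag{1}$$
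*Consequently:*

1. *$\tau$ fulfills Requirement 1 at $\mathbb P$ if and only if $\mathbb P$ is $\alpha$-polar.*
2. *Suppose $\mathbb P$ has a bounded density on a compact $C^1$ submanifold of dimension $s$. Then convergence to $\mathbb P$ in $\tau$ is weak convergence if $s\le\alpha$, and total variation convergence if $s>\alpha$.*
3. *If $\mathcal X$ has nonempty interior, $\tau$ fulfills Requirement 1 at every target if and only if $\alpha\ge n$.*

*Proof.* See Appendix A.1.

Thus $\tau_P$ is equivalent to $\tau_W$ at all targets only for $n=1$. For the pairwise penalty of Petzka et al., the same is true only for $n\le2$.

The theorem also gives a repair. Every penalty
$$\lambda\,|x-y|\left(\frac{|f(x)-f(y)|}{|x-y|}\right)^p$$
gives a fixed multiple of the distance between point masses, which is the property that motivated $\tau_P$. Here $\alpha=p-1$, so Requirement 1 holds at every target exactly when $p\ge n+1$. For a target on an $s$-dimensional manifold as above, the condition is $p\ge s+1$.

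## 5 The Cost Seen by the Generator

We now return to $\tau_P$ and $\tau_F$. We always have $\tau_P(\mathbb P\Vert\mathbb P)=0$. By Theorem 1, however, a generator obeying Assumption 1 cannot approach this value unless $\mathbb P$ is 1‑polar. Against such a generator, the critic can choose its values on real and generated data independently.

**Definition 4 (Two Critic Cost).** For $\mathbb P,\mathbb Q\in\mathcal P_1$ set
$$D(\mathbb P,\mathbb Q)=\sup_{u\in L^1(\mathbb P),\,v\in L^1(\mathbb Q)}2\,\mathbb Eu(X)-2\,\mathbb Ev(Y)-\mathbb E\frac{(u(X)-v(Y))^2}{|X-Y|}.$$

On the diagonal we keep the convention of Definition 1. Note that $D$ depends on neither $\lambda$ nor $\mu$. For a point mass, $D(\mathbb P,\delta_y)=\mathbb E|X-y|$ (Lemma 5).

**Theorem 2.**

1. *Under Assumption 1, $\ 4\lambda\tau_F(\mathbb P\Vert\mathbb Q)=4\lambda\tau_P(\mathbb P\Vert\mathbb Q)=D(\mathbb P,\mathbb Q)$.*
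2. *Let $\mathbb P,\mathbb Q\in\mathcal P_1$ with $\mathbb P$ atomless. Let $\hat{\mathbb P}_N,\hat{\mathbb Q}_N$ be independent empirical measures of $N$ samples each, and put $L_N(\mathbb Q)=4\lambda\tau_F(\hat{\mathbb P}_N\Vert\hat{\mathbb Q}_N)$. Then $\mathbb EL_N(\mathbb Q)\ge D(\mathbb P,\mathbb Q)$, with equality if $\mathbb Q$ is a point mass. Moreover, $L_N(\mathbb Q)\to D(\mathbb P,\mathbb Q)$ in $L^1$.*

*Proof.* See Appendix A.2. The equality $\tau_F=\tau_P$ is due to Seward et al. (their Lemma 5), and we include a short proof.

The second part allows the supports to overlap. So the sample loss estimates $D$ even when $\mathbb Q=\mathbb P$.

A positive value of $D(\mathbb P,\mathbb P)$ would be harmless if $\mathbb P$ still minimized $D(\mathbb P,\cdot)$. Scaling suggests that it does not. Dilating both arguments by a factor multiplies $D$ by that factor, and by symmetry each argument should account for half of the change. This argument is valid above dimension two.

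**Theorem 3.** *Let $\mathbb P$ have compact support and $\sup U_2<\infty$. Write $\mathbb P_s$ for the law of $sX$. Then $D(\mathbb P,\mathbb P)>0$ and, as $\varepsilon\downarrow0$,*
$$D(\mathbb P,\mathbb P_{1-\varepsilon})\le\Big(1-\frac\varepsilon2+o(\varepsilon)\Big)D(\mathbb P,\mathbb P).$$
*If $\operatorname{supp}\mathbb P$ has empty interior, no minimizing sequence of $\tau_F(\mathbb P\Vert\cdot)$ subject to Assumption 1 converges to $\mathbb P$ in $\tau_W$.*

*Proof.* See Appendix A.3.

The potential $U_2$ is bounded for every bounded density on a compact $C^1$ submanifold of dimension at least three. Section 7.1 shows that the exponent 2 cannot be lowered.

## 6 Collapse to a Point

We next ask when shrinking goes all the way to a point. Suppose the origin is a geometric median of $\mathbb P$, that is, a minimizer of $\mathbb E|X-y|$. The critics $u(x)=|x|$ and $v=0$ are optimal against $\delta_0$. Against any other $\mathbb Q$ they give
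$$D(\mathbb P,\mathbb Q)\ge2\,\mathbb E|X|-\int\mathbb E\frac{|X|^2}{|X-y|}\,d\mathbb Q(y).$$
So $\delta_0$ is a global minimizer whenever $\mathbb E[|X|^2/|X-y|]$ is largest at $y=0$. Formally, the Hessian of this function at $0$ is $3J-(\operatorname{tr}J)I$, where $J=\mathbb E[XX^\top/|X|^3]$. For elliptical targets, this local test turns out to decide the global problem.

**Definition 5 (Elliptical Target).** We call $\mathbb P$ elliptical if $X=m+R\,\Sigma^{1/2}\xi$. Here $\Sigma$ is positive semidefinite of rank $d\ge1$, the vector $\xi$ is uniform on the unit sphere of the range of $\Sigma$, and $R>0$ is independent of $\xi$ with $\mathbb E[R+R^{-1}]<\infty$. We set
$$J=\mathbb E\frac{(X-m)(X-m)^\top}{|X-m|^3}.$$

**Theorem 4.** *Let $\mathbb P$ be elliptical. A point mass minimizes $D(\mathbb P,\cdot)$ over $\mathcal P_1$ if and only if*
$$\operatorname{erank}J\ge3.$$
*In that case $\delta_m$ is a minimizer, and it is the only minimizer if $d\ge4$. Moreover, $\operatorname{erank}J\ge\operatorname{erank}\Sigma$.*

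*Proof.* See Appendix A.4.

By Theorem 2, when the criterion holds, $\delta_m$ minimizes the expected sample loss $\mathbb EL_N$ for all $N$, $\lambda$ and $\mu$. If in addition $R$ is bounded and bounded away from zero, then $\delta_m$ obeys Assumption 1 and minimizes $\tau_F(\mathbb P\Vert\cdot)$ among all distributions that do.

Collapse does not depend on symmetry.

**Theorem 5.** *Let $\mathbb P$ have covariance $\Sigma\ne0$ and a geometric median $m$. For $\kappa\ge1$ put $\mathcal Y_\kappa=\{y:U_2(y)\le\kappa^2/\operatorname{tr}\Sigma\}$. Suppose that $m\in\mathcal Y_\kappa$ and $\operatorname{erank}\Sigma\ge C\kappa^{10}$, where $C$ is an absolute constant. Then $\delta_m$ is the unique minimizer of $D(\mathbb P,\mathbb Q)$ among all $\mathbb Q\in\mathcal P_1$ with $\mathbb Q(\mathcal Y_\kappa)=1$.*

*Proof.* See Appendix A.5.

Our proof gives $C=10^{12}$. Unlike Theorem 4, this is therefore an asymptotic statement and not a usable numerical test.

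## 7 Examples

### 7.1 Spheres

Let $\mathbb P$ be uniform on the unit sphere of $\mathbb R^n$, so that $J=I/n$ and $D(\mathbb P,\delta_0)=1$.

- For $n=2$ the target is 1‑polar, and $\tau_P$ fulfills Requirement 1 at $\mathbb P$.
- For $n=3$ the center is a minimizer of $D(\mathbb P,\cdot)$, and so is the target. Indeed, $U_1=1$ on the sphere by Newton's theorem, so Lemma 5 with $h(x,y)=|x-y|^{-1}$ gives $D(\mathbb P,\mathbb P)\le1$. Here $U_\beta$ is bounded for every $\beta<2$, so the exponent in Theorem 3 is sharp.
- For $n\ge4$ the center is the unique minimizer.

### 7.2 Gaussians

A Gaussian with $\operatorname{tr}\Sigma\ge3\Vert\Sigma\Vert$ satisfies the criterion of Theorem 4. The point mass can win by a large margin. For the standard Gaussian on $\mathbb R^n$ with $n\ge2$, we have $\mathbb E|X|^{-1}=\mathbb E|X|/(n-1)$ and $(\mathbb E|X|)^2\le n$. Constant critics then give
$$D(\mathbb P,\mathbb P)\ge\frac{\sqrt2}{\mathbb E|X|^{-1}}\ge\sqrt2\Big(1-\frac1n\Big)D(\mathbb P,\delta_0).$$
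In high dimension, a perfect generator thus has an expected sample loss over 40% above that of a constant generator.

### 7.3 Densities and Training Sets

Suppose $\mathbb P$ has identity covariance on $\mathbb R^n$, $n\ge3$, and a density bounded by $K^n$ with $K\ge1$. Any ball of radius $s\sqrt n$ then has mass at most $(\sqrt{2\pi e}\,Ks)^n$. Integrating gives $nU_2\le6\pi eK^2$, so $\mathcal Y_{8K}=\mathbb R^n$. For $n$ large in terms of $K$, the point mass at the median is the unique global minimizer.

A finite training set is polar, so the divergence does tend to zero as the generator reproduces it. Suppose, however, that $\mathbb P$ is uniform on $M$ points with mutual distances at least $\sigma=\sqrt{\operatorname{tr}\Sigma}$. At most one of them is closer than $\sigma/2$ to a given $y$. Hence $\mathcal Y_3$ contains every point at distance at least $\sigma/\sqrt M$ from the training set. Under the hypotheses of Theorem 5 with $\kappa=3$, a generator can improve on the median only by placing mass within $\sigma/\sqrt M$ of a training point.

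## References

Alamgir, M. and von Luxburg, U. Phase transition in the family of $p$-resistances. *NIPS*, 2011.

Arjovsky, M., Chintala, S., and Bottou, L. Wasserstein generative adversarial networks. *ICML*, 2017.

Bellemare, M. G., Danihelka, I., Dabney, W., Mohamed, S., Lakshminarayanan, B., Hoyer, S., and Munos, R. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.

Birrell, J., Dupuis, P., Katsoulakis, M. A., Pantazis, Y., and Rey-Bellet, L. $(f,\Gamma)$-divergences: Interpolating between $f$-divergences and integral probability metrics. *JMLR*, 2022.

Doyle, P. G. and Snell, J. L. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.

El Alaoui, A., Cheng, X., Ramdas, A., Wainwright, M. J., and Jordan, M. I. Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning. *COLT*, 2016.

Feydy, J., Séjourné, T., Vialard, F.-X., Amari, S., Trouvé, A., and Peyré, G. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.

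García Trillos, N. and Slepčev, D. Continuum limit of total variation on point clouds. *Archive for Rational Mechanics and Analysis*, 2016.

Goodfellow, I., Pouget-Abadie, J., Mirza, M., Xu, B., Warde-Farley, D., Ozair, S., Courville, A., and Bengio, Y. Generative adversarial nets. *NIPS*, 2014.

Jolicoeur-Martineau, A. On relativistic $f$-divergences. *ICML*, 2020.

Landkof, N. S. *Foundations of Modern Potential Theory*. Springer, 1972.

Liu, S., Bousquet, O., and Chaudhuri, K. Approximation and convergence properties of generative adversarial learning. *NIPS*, 2017.

Milne, T. and Nachman, A. Wasserstein GANs with gradient penalty compute congested transport. *COLT*, 2022.

Petzka, H., Fischer, A., and Lukovnikov, D. On the regularization of Wasserstein GANs. *ICLR*, 2018.

Seward, C., Unterthiner, T., Bergmann, U., Jetchev, N., and Hochreiter, S. First order generative adversarial networks. *ICML*, 2018. arXiv:1802.04591.

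Stanczuk, J., Etmann, C., Kreusser, L. M., and Schönlieb, C.-B. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678, 2021.

## A Proofs

### A.1 Convergence

Throughout this subsection, write $I(A)=\iint_{A\times A}|x-y|^{-\alpha}\,d\mathbb P(x)\,d\mathbb P(y)$.

**Proof of Theorem 1.** Sufficiency of (1) is Lemma 4 below.

For necessity, suppose $\tau(\mathbb P\Vert\mathbb Q_j)\to0$. In Lemma 1, let $j\to\infty$ and then $t\to0$. This gives $\tau_W(\mathbb P\Vert\mathbb Q_j)\to0$. By inner regularity, it also gives $|\mathbb P(A)-\mathbb Q_j(A)|\to0$ uniformly over Borel sets $A\subseteq\{U_\alpha\le M\}$. Since $\mathbb P(M<U_\alpha<\infty)\to0$ as $M\to\infty$, we obtain (1).

It remains to derive the three consequences.

1. If $\mathbb P$ is $\alpha$-polar, the second condition in (1) holds automatically. Otherwise, take finitely supported $\mathbb Q_j$ converging weakly to $\mathbb P$. The set $F_\alpha$ contains no atom of $\mathbb P$, so the supremum in (1) equals $\mathbb P(F_\alpha)>0$ for every $j$.

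2. For $r\le1$, the support can be partitioned into at most $C'r^{-s}$ sets of diameter at most $r$. By Cauchy–Schwarz,
$$(\mathbb P\otimes\mathbb P)\{(x,y)\in A\times A:|x-y|\le r\}\ge r^s\,\mathbb P(A)^2/C'.$$
If $s\le\alpha$, integration against $r^{-\alpha-1}dr$ shows that $I(A)=\infty$ whenever $\mathbb P(A)>0$. Since $I(\{U_\alpha\le M\})\le M$, the target is $\alpha$-polar. If $s>\alpha$, then $U_\alpha$ is bounded, because balls of radius $r$ have mass $O(r^s)$. In that case (1) is total variation convergence.

3. If $\alpha\ge n$, the covering argument applies with $s=n$ to every target. If $\alpha<n$, the uniform distribution on a ball in $\mathcal X$ has bounded potential. ∎

**Lemma 1 (lower bounds).** *Let $\mathbb P,\mathbb Q\in\mathcal P(\mathcal X)$, let $t>0$, and let $A\subseteq\{U_\alpha\le M\}$ be compact. Then*
$$\tau_W(\mathbb P\Vert\mathbb Q)\le\frac{\tau(\mathbb P\Vert\mathbb Q)}t+\lambda t^{p-1}(\operatorname{diam}\mathcal X)^{p-\alpha},\qquad|\mathbb P(A)-\mathbb Q(A)|\le\frac{\tau(\mathbb P\Vert\mathbb Q)}t+\lambda t^{p-1}4^\alpha M.$$

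*Proof.* Suppose $f\in C^1$ satisfies $\mathbb E\big[|f(X)-f(Y)|^p|X-Y|^{-\alpha}\big]\le B$, where the integrand is zero on the diagonal. The critics $\pm tf$ give
$$|\mathbb Ef(X)-\mathbb Ef(Y)|\le\tau(\mathbb P\Vert\mathbb Q)/t+\lambda t^{p-1}B.$$
Taking the supremum over smooth 1‑Lipschitz functions proves the first inequality.

For the second, assume $A\neq\emptyset$. Choose a smooth, $(2/\varepsilon)$-Lipschitz function $f$ with values in $[0,1]$ that equals $1$ on $A$ and vanishes at distance at least $\varepsilon$ from $A$. With $r=|x-y|$, the condition $p\ge\alpha$ gives
$$|f(x)-f(y)|^pr^{-\alpha}\le\min(1,2r/\varepsilon)^pr^{-\alpha}\le\max(r,\varepsilon/2)^{-\alpha}.$$
Fix $y$ and let $a$ be a point of $A$ nearest to $y$. If $f(x)\ne f(y)$, then $x$ or $y$ is within $\varepsilon$ of $A$. Hence $|y-a|\le r+\varepsilon$ and $|x-a|\le2r+\varepsilon\le4\max(r,\varepsilon/2)$. The integral over $x$ is therefore at most $4^\alpha U_\alpha(a)\le4^\alpha M$. So we may take $B=4^\alpha M$, and letting $\varepsilon\to0$ finishes the proof. ∎

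**Lemma 2 (sets of finite energy).** *If $A$ is Borel and $I(A)<\infty$, then $\mathbb P(A\setminus F_\alpha)=0$.*

*Proof.* Suppose not. Then there are $M<\infty$ and a compact set $K\subseteq A\setminus F_\alpha$ with $\mathbb P(K)>0$ such that $\int_A|x-a|^{-\alpha}d\mathbb P(x)\le M$ for all $a\in K$.

Given $z\in\mathbb R^n$, let $a\in K$ be nearest to $z$. Then $|x-a|\le2|x-z|$ for $x\in K$, so $\int_K|x-z|^{-\alpha}d\mathbb P(x)\le2^\alpha M$. Integrating over $z\sim\mathbb P$ gives $\int_KU_\alpha\,d\mathbb P\le2^\alpha M$. This contradicts $U_\alpha=\infty$ on $K$. ∎

**Lemma 3 (compactness of critics).** *Let $X_j\to X$ and $Y_j\to Y$ almost surely and in $L^1$ on a probability space $\Omega$, with no independence assumed. Denote their laws by $\mathbb P_j,\mathbb P,\mathbb Q_j,\mathbb Q$. Assume that the variables are uniformly bounded or that $\alpha=p-1$. Let $u_j\in L^1(\mathbb P_j)$ and $v_j\in L^1(\mathbb Q_j)$ satisfy*
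$$\mathbb Ev_j(Y_j)=0,\qquad\lambda\,\mathcal E_{\mathbb P_j,\mathbb Q_j}(u_j,v_j)\le\mathbb Eu_j(X_j).$$
*Then, along a subsequence, $u_j(X_j)$ and $v_j(Y_j)$ are uniformly integrable and converge weakly in $L^1(\Omega)$ to limits $a$ and $b$. Along this subsequence, the functions given by $u(X)=\mathbb E[a\mid X]$ and $v(Y)=\mathbb E[b\mid Y]$ satisfy*
$$\mathcal E_{\mathbb P,\mathbb Q}(u,v)\le\liminf_j\mathcal E_{\mathbb P_j,\mathbb Q_j}(u_j,v_j).$$

*Proof.* On $\Omega^2$ with the product measure, put
$$c_j=u_j(X_j(\omega))-v_j(Y_j(\omega')),\qquad r_j=|X_j(\omega)-Y_j(\omega')|.$$
Then $e_j:=\int\varphi(c_j,r_j)=\mathcal E_{\mathbb P_j,\mathbb Q_j}(u_j,v_j)$ is finite, so $c_j=0$ almost everywhere on $\{r_j=0\}$. For any event $S\subseteq\Omega^2$, Hölder's inequality gives
$$\int_S|c_j|\le\ell\int_Sr_j+e_j^{1/p}\Big(\int_Sr_j^{\alpha/(p-1)}\Big)^{1-1/p}.\tag{2}$$
By hypothesis, both $r_j$ and $r_j^{\alpha/(p-1)}$ are uniformly integrable. Taking $S=\Omega^2$ gives $\lambda e_j\le\int c_j\le C'(1+e_j^{1/p})$, so $e_j$ is bounded. Then (2) shows that $c_j$ is uniformly integrable.

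Averaging $c_j$ over $\omega'$ gives $u_j(X_j)$. Averaging over $\omega$ gives $\mathbb Eu_j(X_j)-v_j(Y_j)$. So $u_j(X_j)$ and $v_j(Y_j)$ are uniformly integrable, and the Dunford–Pettis theorem provides $a$ and $b$. Along the subsequence, $c_j$ converges weakly to $c=a(\omega)-b(\omega')$.

Let $\bar r_N=\sup_{j\ge N}r_j$, which decreases to $r=|X(\omega)-Y(\omega')|$. The functional $c'\mapsto\int\varphi(c',\bar r_N)$ is convex, and it is lower semicontinuous on $L^1$ by Fatou's lemma. It is therefore weakly lower semicontinuous. Since $\varphi$ is nonincreasing in its second argument, $\int\varphi(c,\bar r_N)\le\liminf e_j$.

As $N\to\infty$, $\varphi(c,\bar r_N)$ increases to $\varphi(c,r)$, including where $r=0$. Hence $\int\varphi(c,r)\le\liminf e_j$. Jensen's inequality, conditionally on $(X(\omega),Y(\omega'))$, gives the claim. ∎

**Lemma 4 (sufficiency).** *Condition (1) implies $\tau(\mathbb P\Vert\mathbb Q_j)\to0$.*

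*Proof.* Suppose not. Along a subsequence there are then critics $f_j$ whose objective is at least some $\delta>0$. We normalize them by $\int f_j\,d\mathbb Q_j=0$.

The distance $\tau_W$ depends only on the difference of its arguments. So there is an optimal coupling $(X,Y_j)$ of $\mathbb P$ and $\mathbb Q_j$ that leaves the common mass $\mathbb P\wedge\mathbb Q_j$ in place. Realize all these couplings on one space with the same $X$. By (1),
$$\mathbb E|X-Y_j|\to0,\qquad\Pr(X\in F_\alpha,\ Y_j\ne X)\le(\mathbb P-\mathbb Q_j)_+(F_\alpha)\to0.$$
Pass to a subsequence with $Y_j\to X$ almost surely, and apply Lemma 3 with $X_j=X$ and $u_j=v_j=f_j$. We obtain $u,v$ with
$$\mathcal E_{\mathbb P,\mathbb P}(u,v)<\infty,\qquad\int(u-v)\,d\mathbb P\ge\delta.$$
We reach a contradiction by showing that $u=v$ holds $\mathbb P$-almost everywhere.

The variables $(f_j(X)-f_j(Y_j))\mathbf 1_{X\in F_\alpha}$ are uniformly integrable and are nonzero with probability tending to zero. So they tend to zero in $L^1$, and $u=v$ almost everywhere on $F_\alpha$.

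Suppose $u\ne v$ on a set of positive measure outside $F_\alpha$. Then there are disjoint compact intervals $I_1,I_2$ with rational endpoints such that $A=\{u\in I_1,\ v\in I_2\}\setminus F_\alpha$ has positive measure. Let $\varepsilon>0$ be the distance between the intervals. For $x,y\in A$ with $\ell|x-y|\le\varepsilon/2$,
$$\varphi(u(x)-v(y),|x-y|)\ge(\varepsilon/2)^p|x-y|^{-\alpha}.$$
On the remaining pairs, $|x-y|^{-\alpha}$ is bounded. Hence $I(A)<\infty$, which contradicts Lemma 2. ∎

### A.2 The Two Critic Cost

From here on $(p,\alpha,\ell)=(2,1,0)$.

**Proof of Theorem 2.** We use Lemmas 5 and 6 below.

For part 1, the choice $u=v=2\lambda f$ gives $4\lambda\tau_F\le4\lambda\tau_P\le D$. Conversely, let $(u,v)$ be the maximizer from Lemma 5. Its flow conditions say that, almost everywhere,
$$u(x)=\frac{\mathbb E[v(Y)/|x-Y|]+1}{\mathbb E|x-Y|^{-1}},\qquad v(y)=\frac{\mathbb E[u(X)/|X-y|]-1}{\mathbb E|X-y|^{-1}}.$$
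These formulas extend $u$ smoothly to the complement of $\operatorname{supp}\mathbb Q$, and $v$ to the complement of $\operatorname{supp}\mathbb P$. Choose a smooth $f$ that equals $u/(2\lambda)$ near $\operatorname{supp}\mathbb P$ and $v/(2\lambda)$ near $\operatorname{supp}\mathbb Q$. Its objective in $\tau_P$ is $D/(4\lambda)$.

For all $y$ near $\operatorname{supp}\mathbb Q$, we have $\mathbb E[(f(X)-f(y))/|X-y|]=1/(2\lambda)$. Differentiating in $y$ gives
$$\nabla f(y)\,\mathbb E|X-y|^{-1}=\mathbb E\big[(X-y)(f(X)-f(y))|X-y|^{-3}\big].$$
So the extra term in Definition 2 vanishes, and $4\lambda\tau_F\ge D$.

For part 2, the two samples are almost surely disjoint because $\mathbb P$ is atomless. Hence $L_N(\mathbb Q)=D(\hat{\mathbb P}_N,\hat{\mathbb Q}_N)$. For fixed $u,v$, the empirical objective in Definition 4 is an unbiased estimate of the population objective. This gives $\mathbb EL_N(\mathbb Q)\ge D(\mathbb P,\mathbb Q)$. For $\mathbb Q=\delta_y$, both sides equal $\mathbb E|X-y|$.

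Almost surely, the empirical measures converge in $\tau_W$, so Lemma 6 gives $\limsup L_N\le D(\mathbb P,\mathbb Q)$. The flow $h=1$ gives $0\le L_N\le\int|x|\,d\hat{\mathbb P}_N+\int|y|\,d\hat{\mathbb Q}_N$, so $L_N$ is uniformly integrable. Therefore $\mathbb E(L_N-D)_+\to0$. Since $\mathbb E(L_N-D)\ge0$, we have $\mathbb E|L_N-D|\le2\,\mathbb E(L_N-D)_+\to0$. ∎

Call $h\in L^1(\mathbb P\otimes\mathbb Q)$ a *flow* if $\mathbb E[h(X,Y)\mid X]=\mathbb E[h(X,Y)\mid Y]=1$. A flow may take negative values.

**Lemma 5 (flows).** *Every flow satisfies*
$$D(\mathbb P,\mathbb Q)\le\mathbb E\big[|X-Y|\,h(X,Y)^2\big].\tag{3}$$
*Also, $D(\mathbb P,\delta_y)=\mathbb E|X-y|$.*

*Suppose further that both supports are compact, that $\mathbb E|X-y|^{-1}$ is bounded on $\operatorname{supp}\mathbb Q$, and that $\mathbb E|x-Y|^{-1}$ is bounded on $\operatorname{supp}\mathbb P$. Then the objective in Definition 4 is continuous on $L^2(\mathbb P)\times L^2(\mathbb Q)$. It attains its supremum there at a pair $(u,v)$ that is unique up to a common additive constant. The function $h(x,y)=(u(x)-v(y))/|x-y|$ is a flow and gives equality in (3).*

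*Proof.* Truncating $u$ and $v$ at the same levels does not increase the penalty, so bounded $u,v$ suffice in Definition 4. For such a pair with finite penalty,
$$2\,\mathbb Eu(X)-2\,\mathbb Ev(Y)=2\,\mathbb E[(u(X)-v(Y))h]\le\mathcal E_{\mathbb P,\mathbb Q}(u,v)+\mathbb E[|X-Y|h^2].$$
This proves (3). For $\mathbb Q=\delta_y$, the flow $h=1$ and the critics $u(x)=|x-y|$, $v=0$ give matching bounds.

Under the further assumptions, the potential bounds make $\mathcal E_{\mathbb P,\mathbb Q}$ a bounded quadratic form on $L^2(\mathbb P)\times L^2(\mathbb Q)$. Since the supports are compact, the form is at least a positive multiple of
$$\operatorname{Var}u(X)+\operatorname{Var}v(Y)+(\mathbb Eu(X)-\mathbb Ev(Y))^2.$$
So pairs with finite penalty are square integrable, and the form is coercive modulo common constants. This gives existence and uniqueness.

The first variations in $u$ and $v$ are exactly the flow conditions for $h$. Varying in the direction $(u,v)$ gives $\mathbb Eu(X)-\mathbb Ev(Y)=\mathcal E_{\mathbb P,\mathbb Q}(u,v)$. Hence $D=\mathcal E_{\mathbb P,\mathbb Q}(u,v)=\mathbb E[|X-Y|h^2]$. ∎

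**Lemma 6 (upper semicontinuity).** *If $\mathbb P_j\to\mathbb P$ and $\mathbb Q_j\to\mathbb Q$ in $\tau_W$, then $\limsup D(\mathbb P_j,\mathbb Q_j)\le D(\mathbb P,\mathbb Q)$.*

*Proof.* Pass to a subsequence that realizes the upper limit. Skorokhod's theorem represents both convergences almost surely, and convergence of first moments upgrades this to $L^1$. Choose pairs $(u_j,v_j)$ with $\int v_j\,d\mathbb Q_j=0$ whose objective is nonnegative and within $1/j$ of optimal. Apply Lemma 3 with $\lambda=1/2$. Along its subsequence, the linear terms converge to those of the limit pair $(u,v)$, and the penalty of $(u,v)$ is at most the lower limit of the penalties. ∎

### A.3 Shrinking

**Proof of Theorem 3.** Since $U_1^2\le U_2$, Lemma 5 applies with $\mathbb Q=\mathbb P$. Constant critics give $D(\mathbb P,\mathbb P)\ge1/\sup U_1>0$.

Let $(u,v)$ be the maximizer and $h$ its flow. The pair $(-v,-u)$ is also a maximizer, so uniqueness gives $h(x,y)=h(y,x)$. Moreover,
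$$\mathbb Eh^2\le2\big(\Vert u\Vert_{L^2(\mathbb P)}^2+\Vert v\Vert_{L^2(\mathbb P)}^2\big)\sup U_2<\infty.$$
The function $h(x,y/s)$ is a flow for $(\mathbb P,\mathbb P_s)$. With $X,Y\sim\mathbb P$ independent, we therefore have
$$D(\mathbb P,\mathbb P_s)\le\psi(s):=\mathbb E\big[|X-sY|\,h(X,Y)^2\big],$$
with equality at $s=1$. Now $X\ne Y$ almost surely, $Y$ is bounded and $h^2$ is integrable. So we may differentiate under the expectation, and the symmetry of $h$ gives
$$\psi'(1)=\mathbb E\Big[\frac{\langle Y-X,Y\rangle}{|X-Y|}h^2\Big]=\frac12\,\mathbb E\Big[\frac{\langle Y-X,Y\rangle+\langle X-Y,X\rangle}{|X-Y|}h^2\Big]=\frac12D(\mathbb P,\mathbb P).$$
This proves the stated inequality.

Now suppose $\operatorname{supp}\mathbb P$ has empty interior. Finitely supported measures that avoid it are then dense in $\mathcal P_1$. By Lemma 6 and Theorem 2, the infimum of $4\lambda\tau_F(\mathbb P\Vert\cdot)$ under Assumption 1 is at most $D(\mathbb P,\mathbb P_{1-\varepsilon})$. For small $\varepsilon$, this is less than $D(\mathbb P,\mathbb P)$.

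It remains to show that $\mathbb Q_j\to\mathbb P$ implies $\liminf D(\mathbb P,\mathbb Q_j)\ge D(\mathbb P,\mathbb P)$. By the continuity in Lemma 5, bounded continuous pairs $(u,v)$ come arbitrarily close to attaining $D(\mathbb P,\mathbb P)$. For such a pair, the function $y\mapsto\mathbb E[(u(X)-v(y))^2/|X-y|]$ is bounded and continuous, because $\mathbb P$ is atomless and the integrands are bounded in $L^2(\mathbb P)$. So the objective of this pair is continuous in $\mathbb Q$, and the claim follows. ∎

### A.4 Elliptical Targets

**Proof of Theorem 4.** Translate so that $m=0$. By symmetry and convexity, $\delta_0$ is optimal among point masses. Necessity of the criterion is therefore Lemma 9 below.

Choose coordinates with $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ and $\sigma_1\ge\dots\ge\sigma_n\ge0$. If $d=1$, both effective ranks equal one and nothing remains to be proved. So let $d\ge2$. Put $S=\Sigma^{1/2}\xi$ and $G=\chi S$, where $\chi$ is an independent chi variable with $d$ degrees of freedom. Then $G\sim N(0,\Sigma)$, and $J$ is a positive multiple of $J^G=\mathbb E[GG^\top/|G|^3]$. Define
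$$\Delta(t)=\prod_i(1+t\sigma_i)^{-1/2},\qquad T(t)=\sum_i\frac{\sigma_i}{1+t\sigma_i},$$
so that $\Delta'=-T\Delta/2$. We use the identities
$$\frac{\sqrt{2\pi}}{|z|}=\int_0^\infty t^{-1/2}e^{-t|z|^2/2}dt,\qquad\frac{\sqrt{2\pi}}{|z|^3}=\int_0^\infty t^{1/2}e^{-t|z|^2/2}dt.\tag{4}$$
The matrix $J^G$ is diagonal, and (4) gives
$$\sqrt{2\pi}\operatorname{tr}J^G=\int_0^\infty t^{-1/2}\Delta\,dt,\qquad\sqrt{2\pi}\,J^G_{ii}=\int_0^\infty t^{-1/2}\Delta\,\frac{t\sigma_i}{1+t\sigma_i}\,dt.\tag{5}$$
Hence $(\sigma_i/\sigma_1)J^G_{11}\le J^G_{ii}\le J^G_{11}$. This proves $\operatorname{erank}J\ge\operatorname{erank}\Sigma$.

For a random vector $Z$, write $V_Z(y)=\mathbb E[|Z|^2/|Z-y|]$. If $\operatorname{erank}J\ge3$, Lemma 8 gives
$$V_X(y)=\mathbb E[R\,V_S(y/R)]\le\mathbb ER\cdot V_S(0)=\mathbb E|X|.$$
The inequality is strict if $d\ge4$ and $y\ne0$. Lemma 7 with $v=0$ now gives both optimality and uniqueness. ∎

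**Lemma 7 (certificate for collapse).** *Let $v$ be Borel with $|v(y)|\le|y|$, and put*
$$g(y)=\mathbb E\Big[|X|-2v(y)-\frac{(|X|-v(y))^2}{|X-y|}\Big].$$
*Then $g(0)=0$. If $g\ge0$ holds $\mathbb Q$-almost everywhere, then $D(\mathbb P,\mathbb Q)\ge D(\mathbb P,\delta_0)+\int g\,d\mathbb Q$.*

*Proof.* Use $u(x)=|x|$ and $v$ in Definition 4, together with $D(\mathbb P,\delta_0)=\mathbb E|X|$. ∎

**Lemma 8 (the local test is global).** *If $\operatorname{erank}J\ge3$, then $V_S(y)\le V_S(0)$ for all $y$. The inequality is strict if $d\ge4$ and $y\ne0$.*

*Proof.* The hypothesis forces $d\ge3$. Fix $y\ne0$ and put
$$a_y(t)=\sum_i\frac{t\,y_i^2}{1+t\sigma_i},\qquad B(t)=\int_t^\infty s^{-1/2}\Delta(s)T(s)\,ds,\qquad k_i(t)=\frac{B(t)/2-\sigma_i^2t^{3/2}\Delta(t)}{(1+t\sigma_i)^2}.$$
The function $a_y$ increases strictly from $0$. From $T\Delta=-2\Delta'$ we get $B(t)\le2t^{-1/2}\Delta(t)$. Hence $|k_i|\le t^{-1/2}\Delta$, which is integrable.

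*Step 1: a formula for the Gaussian.* Weighting the law of $G$ by $e^{-t|G-y|^2/2}$ gives a measure of total mass $\Delta e^{-a_y/2}$. After normalization it is Gaussian, with means $t\sigma_iy_i/(1+t\sigma_i)$ and variances $\sigma_i/(1+t\sigma_i)$. So by (4),
$$\sqrt{2\pi}\,V_G(y)=\int_0^\infty t^{-1/2}\Delta\,e^{-a_y/2}\Big(T+\sum_i\frac{t^2\sigma_i^2y_i^2}{(1+t\sigma_i)^2}\Big)dt.$$
Subtract this from its value at $y=0$, and write
$$1-e^{-a_y(t)/2}=\frac12\int_0^te^{-a_y(s)/2}\sum_i\frac{y_i^2}{(1+s\sigma_i)^2}\,ds.$$
With $\gamma$ the standard normal density, Fubini's theorem gives
$$V_G(0)-V_G(y)=\sum_iy_i^2\int_0^\infty\gamma\big(\sqrt{a_y(t)}\big)\,k_i(t)\,dt.\tag{6}$$

*Step 2: passing from $G$ to $S$.* Let $\phi(s)\propto(1-s^2)^{(d-3)/2}\mathbf 1_{|s|<1}$ be the density of $\xi_1$. Put
$$W(y)=V_S(0)-V_S(y),\qquad H(y)=\sum_iy_i^2\int_0^\infty\phi\big(\sqrt{a_y(t)}\big)\,k_i(t)\,dt.$$
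Since $\chi\xi_1$ is standard normal, $\mathbb E[\chi^{-1}\phi(s/\chi)]=\gamma(s)$. Therefore (6) says that
$$\mathbb E[\chi W(y/\chi)]=\mathbb E[\chi H(y/\chi)].$$
Both sides converge absolutely, because $V_G$ is finite and $|H(y)|\le C'|y|^2$. Replace $y$ by $sy$ and substitute $\chi=sr$. This gives
$$\int_0^\infty r^de^{-s^2r^2/2}(W-H)(y/r)\,dr=0\qquad\text{for all }s>0.$$
By uniqueness of the Laplace transform, $W(y/r)=H(y/r)$ for almost every $r$.

Fatou's lemma shows that $W$ is upper semicontinuous. The function $r\mapsto H(y/r)$ is continuous by dominated convergence, since $\phi$ is bounded, has at most one discontinuity on $[0,\infty)$, and $a_y$ is strictly increasing. Letting $r\to1$ through values where equality holds gives $W(y)\ge H(y)$.

*Step 3: each $k_i$ has nonnegative integral.* Fubini's theorem and an integration by parts give
$$\int_0^\infty\frac{B\,dt}{2(1+t\sigma_i)^2}=\int_0^\infty\frac{t^{1/2}(-\Delta')}{1+t\sigma_i}\,dt=\int_0^\infty\Delta\Big(\frac{t^{-1/2}}{2(1+t\sigma_i)}-\frac{\sigma_it^{1/2}}{(1+t\sigma_i)^2}\Big)dt.$$
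Subtracting the second term of $k_i$ and using (5),
$$\int_0^\infty k_i\,dt=\frac12\int_0^\infty t^{-1/2}\Delta\Big(1-\frac{3t\sigma_i}{1+t\sigma_i}\Big)dt=\sqrt{\frac\pi2}\,\big(\operatorname{tr}J^G-3J^G_{ii}\big)\ge0.$$

*Step 4: each $k_i$ changes sign at most once.* We have
$$(B/\Delta)'=T\Big(\frac B{2\Delta}-t^{-1/2}\Big)\le0.$$
If $\sigma_i>0$, the function $B/(2\Delta)-\sigma_i^2t^{3/2}$ thus decreases strictly from a positive value to $-\infty$. So $k_i$ is positive before some $t_i>0$ and negative after it. The weight $w(t)=\phi(\sqrt{a_y(t)})$ is nonnegative and nonincreasing. By Step 3,
$$\int_0^\infty wk_i\,dt=\int_0^\infty(w-w(t_i))\,k_i\,dt+w(t_i)\int_0^\infty k_i\,dt\ge0.$$
For $d\ge4$, the weight decreases strictly near $0$, so the first term is positive. If $\sigma_i=0$, then $k_i>0$ and $\int wk_i\,dt>0$ directly.

Hence $H(y)\ge0$, with strict inequality for $d\ge4$. Step 2 completes the proof. ∎

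**Lemma 9 (instability of the point mass).** *If $\operatorname{erank}J<3$, some distribution on two points has smaller cost than $\delta_0$.*

*Proof.* Let $\theta$ be a unit top eigenvector of $J$. Put $y=t\theta$, $r=|X|$, $\rho=|X-y|$ and $c=\langle X,\theta\rangle/r$. The hypothesis says $\mathbb E[(1-3c^2)/r]<0$. So we can fix $\delta>0$ with
$$\beta:=\mathbb E\big[(1-3c^2\mathbf 1_{r>\delta})/r\big]<0.$$
The function $w=1+\mathbf 1_{r>\delta}\,tc/r$ is bounded, and $\mathbb Ew=1$ by symmetry. Define a flow for $\mathbb Q=(1-\varepsilon)\delta_0+\varepsilon\delta_y$ by $h(\cdot,y)=w$ and $h(\cdot,0)=(1-\varepsilon w)/(1-\varepsilon)$. By (3),
$$D(\mathbb P,\mathbb Q)\le\mathbb Er+\varepsilon\,\mathbb E\big[(\rho-r)w^2+r(w-1)^2\big]+O(\varepsilon^2).$$

On $\{r>\delta\}$ we have $\rho-r=-tc+t^2(1-c^2)/(2r)+O_\delta(t^3)$. There the bracket equals $-tc+t^2(1-3c^2)/(2r)+O_\delta(t^3)$. On $\{r\le\delta\}$ the bracket equals $\rho-r$, which is at most $(\rho^2-r^2)/(2r)=-tc+t^2/(2r)$.

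Since $\mathbb Ec=0$, the coefficient of $\varepsilon$ is at most $\beta t^2/2+O_\delta(t^3)$. Choose first $t>0$ and then $\varepsilon>0$ small. ∎

### A.5 Targets Without Symmetry

**Proof of Theorem 5.** Translate and scale so that $m=0$ and $\operatorname{tr}\Sigma=1$. With $C=10^{12}$, the hypothesis reads
$$\eta:=\Vert\Sigma\Vert^{1/2}\le10^{-6}\kappa^{-5}.$$
We apply Lemma 7 with $v(y)=-|y|\mathbf 1_{|y|>8}$. It suffices to prove $g(y)>0$ for every $y\in\mathcal Y_\kappa\setminus\{0\}$. Write $y=t\theta$ with $t>0$ and $|\theta|=1$, and put $r=|X|$, $\rho=|X-y|$, $c=\langle X,\theta\rangle/r$ and $\bar x=\mathbb EX$.

*Moment bounds.* Since $0$ is a median, $|\bar x|\le\mathbb Er\le\mathbb E|X-\bar x|\le1$. Hence $\mathbb Er^2\le2$. Since $0,y\in\mathcal Y_\kappa$, both $\mathbb Er^{-2}$ and $\mathbb E\rho^{-2}$ are at most $\kappa^2$.

In particular, $0$ is not an atom, so the first order condition for the median gives $\mathbb Ec=0$. Thus $\mathbb E|c|=2\mathbb Ec_+=2\mathbb Ec_-$. Depending on the sign of $\langle\bar x,\theta\rangle$, one of $c_+$ and $c_-$ is at most $|\langle X-\bar x,\theta\rangle|/r$. Cauchy–Schwarz gives
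$$\mathbb E|c|\le2\kappa\eta.\tag{7}$$

*The case $t\le8$.* Let $s=\sqrt{r^2+t^2}$, so that $s^2-\rho^2=2rtc$. We have the identity
$$\frac1\rho=\frac1s+\frac{s^2-\rho^2}{2s^3}+\frac{(s^2-\rho^2)^2(2s+\rho)}{2s^3\rho(s+\rho)^2}.$$
Its last term is at most $4r^2t^2c^2/(s^4\rho)$. With $q=r/s\le1$, it follows that
$$r+tc-\frac{r^2}\rho\ge r(1-q)+tc(1-q^3)-\frac{4t^2c^2}\rho.$$
Moreover,
$$1-q\ge\frac{1-q^2}2=\frac{t^2}{2s^2},\qquad0\le1-q^3\le\frac32(1-q^2)\le\frac tr.$$
Taking expectations and using $\mathbb Ec=0$ gives
$$\frac{g(y)}{t^2}\ge\frac12\,\mathbb E\frac1{r+t^2/r}-\mathbb E\frac{|c|}r-4\,\mathbb E\frac{c^2}\rho.$$
By Jensen's inequality, the first term is at least $1/(2+128\kappa)\ge1/(130\kappa)$. For the other two, use Cauchy–Schwarz, the bounds $c^4\le c^2\le|c|$, and (7). Together they are at most
$$5\kappa\sqrt{2\kappa\eta}\le\frac{5\sqrt2}{1000\,\kappa}<\frac1{130\,\kappa}.$$
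So $g(y)>0$.

*The case $t>8$.* Now $v(y)=-t$, and rearranging gives
$$g(y)=\mathbb E[\rho-r]-\mathbb E\frac{(r+t-\rho)^2}\rho.$$
The triangle inequality gives $\mathbb E[\rho-r]\ge t-2$ and $0\le r+t-\rho\le2\min(r,t)$. If $\rho<t/2$, then $\langle X-\bar x,\theta\rangle>t/2-1>t/4$. So $\Pr(\rho<t/2)\le16\eta^2/t^2$ by Chebyshev's inequality. Splitting on this event,
$$\mathbb E\frac{(r+t-\rho)^2}\rho\le\frac{8\,\mathbb Er^2}t+4t^2\kappa\Pr(\rho<t/2)^{1/2}\le\frac{16}t+16\kappa\eta t.$$
Therefore $g(y)\ge t-4-16\kappa\eta t\ge t(1/2-16\kappa\eta)>0$. ∎
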